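\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\rsc}{\rho_{\rm sc}}
\newcommand{\db}{\bar d}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[A short proof of the Wang--Li--Huang semicircle law]{A short proof of the Wang--Li--Huang semicircle law for the configuration model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the configuration model on $n$ vertices with total degree $D$. Wang, Li and Huang showed that if the smallest degree is much larger than $\sqrt{D/n}$, then the spectral distribution of the centered and rescaled normalized Laplacian tends to the semicircle law, both in expected moments and weakly in probability. They also showed that weak convergence persists when $o(n)$ vertices violate the degree bound. We give a short, elementary proof of both theorems under the same hypotheses. We write the moments in terms of the random matching and one deterministic projection, and a single lemma about that projection controls every term. No correlation estimates, graph reductions or pruning of the graph are needed.
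\end{abstract}

\maketitle

\section{Introduction}

\subsection{Backgrounds}
The configuration model of Bollob\'as \cite{Bol} is the standard way to sample a random multigraph with prescribed degrees. Fixing the degrees makes the edges dependent, so the classical results on random matrices with independent entries do not directly describe its spectrum.

For graphs with independent edges and prescribed expected degrees, semicircle laws are due to Chung, Lu and Vu \cite{CLV} and to Chen, Chen and Zhu \cite{CCZ}. For random regular graphs, McKay \cite{Mc} found the limiting spectrum at fixed degree, and Dumitriu and Pal \cite{DP} and Tran, Vu and Wang \cite{TVW} obtained the semicircle law for growing degree. Dembo, Lubetzky and Zhang \cite{DLZ} treated the adjacency matrix of the configuration model by coupling it to a graph with independent edges. They assume that the average degree diverges and is $o(n)$, and they impose moment conditions on the degrees. For the normalized adjacency matrix with bounded degrees, see Dogon and Maor \cite{DM} and the references there.

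Wang, Li and Huang \cite{WLH} proved a semicircle law for the normalized Laplacian of the configuration model, assuming only that the degrees are much larger than the square root of their average. Their proof, the only one we know of, has three substantial parts. It bounds joint moments of centered edge indicators by the Fourier method of Sarid \cite{Sa}. It then reduces the walks in the moment expansion to a few basic types through a case analysis. Finally, to allow exceptional vertices of small degree, it prunes the graph and controls the pruning by a birth--death chain.

In this paper the first two parts are replaced by one deterministic lemma (Lemma \ref{l:sums}), and the third part disappears.

\subsection{Preliminaries}
For each $n$, let $d_1,\dots,d_n$ be positive integers with even sum $D$, and put $\db=D/n$. We suppress the dependence on $n$. Vertex $i$ carries a set $\Omega_i$ of $d_i$ half-edges, and $\Omega$ is the disjoint union of these sets. Choose a perfect matching of $\Omega$ uniformly at random. Let $P$ be the $\Omega\times\Omega$ matrix with $P_{ab}=1$ if $a$ is matched to $b$, and $P_{ab}=0$ otherwise. The configuration model is the multigraph with adjacency matrix
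\[
A_{ij}=\sum_{a\in\Omega_i}\sum_{b\in\Omega_j}P_{ab}.
\]
Let $\Delta=\operatorname{diag}(d_1,\dots,d_n)$ and $u=(\sqrt{d_1},\dots,\sqrt{d_n})^{\top}$. Following \cite{WLH}, we call
\begin{equation}\label{e:M}
M=\sqrt{\db}\,\Bigl(\Delta^{-1/2}A\Delta^{-1/2}-\frac{uu^{\top}}{D-1}\Bigr)
\end{equation}
the normalized Laplacian, and we write $\mu_n$ for its empirical eigenvalue distribution.

The semicircle law $\rsc$ has density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$. Its $k$-th moment $m_k$ is $0$ for odd $k$ and is the Catalan number $C_{k/2}$ for even $k$. A \emph{tour} is a closed walk on a tree that crosses every edge of the tree exactly twice, considered up to relabeling of the vertices. Recording the distance from the starting point identifies tours with Dyck paths, so there are exactly $m_k$ tours of length $k$; see \cite[Section 2.1]{AGZ}.

All limits are taken as $n\to\infty$, and $x_n\gg y_n$ means $x_n/y_n\to\infty$. Weak convergence in probability means that the L\'evy distance to the limit tends to $0$ in probability. We write $[n]=\{1,\dots,n\}$, and $\one$ is the all-ones vector.

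\subsection{Main Results}
We prove the following two statements, which are Theorems 1.1 and 1.4 of \cite{WLH}.

\begin{theorem}\label{t:main}
Suppose that $\min_{i}d_i\gg\sqrt{D/n}$. Then for every fixed $k\ge1$,
\[
\frac1n\E[\Tr M^k]\to m_k .
\]
Moreover, $\mu_n\to\rsc$ weakly in probability.
\end{theorem}

\begin{theorem}\label{t:general}
Suppose that for every fixed $C>0$, only $o(n)$ vertices satisfy $d_i<C\sqrt{D/n}$. Then $\mu_n\to\rsc$ weakly in probability.
\end{theorem}

\begin{remark}
Wang, Li and Huang also comment on the necessity of their degree conditions. Those remarks are not part of either theorem, and we do not address them.
\end{remark}

\subsection{Proof Ideas and Difficulties}
The difficulty in a moment computation is the cancellation produced by centering. If each indicator $P_{ab}$ is centered separately, this cancellation has to be recovered from the correlations among the indicators. We leave $P$ uncentered and put the centering into a deterministic projection $Q$ on $\R^\Omega$ with $Q\one=0$. The moments become multiples of $\Tr[(PQ)^k]$. The only probability to compute is then the chance that given disjoint pairs belong to the matching. Terms in which two pairs share exactly one half-edge, the ``bad'' terms of \cite{WLH}, are identically zero.

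What remains are sums of products of entries of $Q$, indexed by small graphs. Once the indices are allowed to coincide, each connected graph falls into one of three cases. A graph with a leaf gives $0$, a cycle gives the rank of $Q$, and any other graph is negligible by the degree hypothesis. Exceptional vertices need no separate argument, since we simply let $Q$ vanish on their half-edges.

The tools themselves are known. The matching matrix on half-edges is used, for example, by Bordenave \cite{Bor}. Graph sums of matrices are studied by Mingo and Speicher \cite{MS}. The passage between injective and unrestricted graph sums, and the selection of the leading terms by a tree of connected components, come from Male's theory of traffics \cite{Ma}. Related uses of projecting out the all-ones vector appear in \cite{CN,GJKP}, and the final count of tours is Wigner's. The traffic independence theorem of \cite{Ma} concerns traces divided by the dimension, which here is $D$, and on that scale $\Tr[(PQ)^k]$ tends to $0$. Our contribution is to carry out the expansion on the correct scale. We use no theorem from these papers.

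\section{Proof of Theorem \ref{t:main}}
We prove a statement that yields both theorems. Let $S\subseteq[n]$ be a deterministic set with
\begin{equation}\label{e:S}
|S|=n-o(n),\qquad \delta:=\min_{i\in S}d_i\gg\sqrt{\db}.
\end{equation}
For Theorem \ref{t:main} we will take $S=[n]$. Since $\delta\le D/|S|=(1+o(1))\db$, condition \eqref{e:S} forces $\db\to\infty$. Let $\Pi$ be the orthogonal projection of $\R^n$ onto the space of vectors that are supported on $S$ and orthogonal to $u$, and put $X=\Pi M\Pi$.

\begin{proposition}\label{p:moments}
Assume \eqref{e:S}. For every fixed $k\ge1$ and $q\in\{1,2\}$,
\[
\E\Bigl[\Bigl(\frac1n\Tr X^k\Bigr)^q\Bigr]\to m_k^q .
\]
Hence $\frac1n\Tr X^k\to m_k$ in $L^2$.
\end{proposition}

\subsection{Moments Expansion}
Let $U$ be the $\Omega\times[n]$ matrix with $U_{ai}=d_i^{-1/2}$ for $a\in\Omega_i$, and $U_{ai}=0$ otherwise. Then
\[
U^{\top}U=I,\qquad U^{\top}\one=u,\qquad U^{\top}PU=\Delta^{-1/2}A\Delta^{-1/2}.
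\]
Since $\Pi u=0$, we have $X=\sqrt{\db}\,\Pi U^{\top}PU\Pi$. By cyclicity of the trace,
\begin{equation}\label{e:lift}
\Tr X^k=\db^{\,k/2}\,\Tr[(PQ)^k],\qquad\text{where } Q=U\Pi U^{\top}.
\end{equation}
The matrix $Q$ is an orthogonal projection of rank $|S|-1$, and $Q\one=0$. With $D_S=\sum_{i\in S}d_i$, its entries are
\[
Q_{ab}=\frac{1_{\{i=j\}}}{d_i}-\frac1{D_S}\qquad(a\in\Omega_i,\ b\in\Omega_j,\ i,j\in S),
\]
and all other entries vanish. Put $w_a=1/d_i$ if $a\in\Omega_i$ with $i\in S$, and $w_a=0$ otherwise. The formula for the entries gives
\begin{equation}\label{e:Q}
|Q_{ab}|\le w_a\le\frac1\delta,\qquad \sum_{a}w_a\le n,\qquad \sum_{b}|Q_{ab}|\le2 .
\end{equation}

Split $[qk]$ into $q$ consecutive intervals of length $k$, and let $j^+$ be the cyclic successor of $j$ in its interval. Then
\begin{equation}\label{e:expand}
\bigl(\Tr[(PQ)^k]\bigr)^q=\sum_{a_1,b_1,\dots,a_{qk},b_{qk}\in\Omega}\ \prod_{j=1}^{qk}P_{a_jb_j}\prod_{j=1}^{qk}Q_{b_ja_{j^+}} .
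\end{equation}
Call a sequence $(a_1,b_1,\dots,a_{qk},b_{qk})$ \emph{admissible} if $a_j\ne b_j$ for all $j$ and any two of the pairs $\{a_j,b_j\}$ are equal or disjoint. All other sequences contribute $0$, because $P$ is the matrix of a matching. For an admissible sequence with $r$ distinct pairs,
\begin{equation}\label{e:prob}
\E\prod_{j=1}^{qk}P_{a_jb_j}=\frac1{(D-1)(D-3)\cdots(D-2r+1)}=\frac{1+o(1)}{(n\db)^{r}} .
\end{equation}

\begin{definition}
The \emph{shape} $\tau$ of an admissible sequence is the partition of its $2qk$ positions into blocks of equal entries. It has $2r$ blocks, where $r=r(\tau)$ is the number of distinct pairs. The multigraph $H_\tau$ has these blocks as vertices and, for each $j\in[qk]$, one edge joining the block of $b_j$ to the block of $a_{j^+}$.
\end{definition}

Loops are allowed and count twice towards the degree. Thus the degree of a block in $H_\tau$ is its size, and no vertex is isolated. For example, when $q=1$ and $k=2$ the shapes are those of $(a,b,b,a)$, $(a,b,a,b)$ and $(a,b,a',b')$. Their graphs consist of two disjoint loops, a double edge, and two disjoint edges, respectively.

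For a multigraph $H=(V,E)$, define
\[
t(H)=\sum_{\phi:V\to\Omega}\ \prod_{xy\in E}Q_{\phi(x)\phi(y)},
\]
and let $t^\circ(H)$ be the same sum restricted to injective $\phi$. The sequences of shape $\tau$ correspond exactly to the injective maps from its blocks to $\Omega$. Therefore \eqref{e:lift}, \eqref{e:expand} and \eqref{e:prob} give
\begin{equation}\label{e:shapes}
\E\Bigl[\Bigl(\frac1n\Tr X^k\Bigr)^q\Bigr]=\sum_\tau(1+o(1))\,\frac{\db^{\,qk/2}}{n^q\,(n\db)^{r(\tau)}}\;t^\circ(H_\tau).
\end{equation}
Once $D\ge 2qk$, the finite set of shapes depends only on $q$ and $k$.

\subsection{Bounds}
The next lemma is the only estimate we need.

\begin{lemma}\label{l:sums}
Assume \eqref{e:S}. Let $H$ be a fixed multigraph with $v$ vertices, $e$ edges, $c$ components and no isolated vertex. Put $\chi(H)=1$ if every vertex has degree $2$, and $\chi(H)=0$ otherwise. Then each of $t(H)$ and $t^\circ(H)$ equals
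\[
n^c\,\db^{\,(v-e)/2}\bigl(\chi(H)+o(1)\bigr).
\]
\end{lemma}

\begin{proof}
We begin with $t(H)$. Both $t(H)$ and the claimed expression are multiplicative over components, so we may assume that $H$ is connected.

\emph{Case 1: some vertex has degree $1$.} Sum over the label of that vertex first. Since $Q\one=0$, we get $t(H)=0$.

\emph{Case 2: every vertex has degree $2$.} Then $H$ is a cycle, possibly a loop or a double edge. So $v=e$ and $t(H)=\Tr Q^e=|S|-1=n(1+o(1))$.

\emph{Case 3: all degrees are at least $2$, and one is larger.} Then $e>v$. Fix a spanning tree and one edge outside it, and root the tree at an endpoint $x$ of that edge. We take absolute values and apply \eqref{e:Q}. The chosen edge contributes at most $w_{\phi(x)}$, and each of the other $e-v$ edges outside the tree contributes at most $1/\delta$. Now sum over the labels, working from the leaves of the tree towards the root. Each vertex other than $x$ gives a factor of at most $2$, and $x$ gives $\sum_aw_a\le n$. Hence
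\[
|t(H)|\le 2^{v-1}\,n\,\delta^{\,v-e}=o\bigl(n\,\db^{\,(v-e)/2}\bigr),
\]
because $\delta\gg\sqrt{\db}$ and $e>v$.

For $t^\circ(H)$ we use induction on $v$, with $H$ no longer assumed connected. Sorting the maps $\phi$ by their level sets gives
\[
t(H)=t^\circ(H)+\sum_{\pi}t^\circ(H/\pi).
\]
Here $\pi$ runs over the partitions of $V$ into fewer than $v$ parts, so the sum is empty when $v=1$. The multigraph $H/\pi$ is obtained by merging each part into one vertex and keeping all $e$ edges. It has at most $v-1$ vertices, at most $c$ components and no isolated vertex. By induction, $t^\circ(H/\pi)=O(n^c\,\db^{\,(v-1-e)/2})$. This is absorbed in the error term because $\db\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{p:moments}}
Fix a shape $\tau$. The graph $H_\tau$ has $2r$ vertices and $qk$ edges; let $c$ be its number of components. When we insert Lemma \ref{l:sums} into \eqref{e:shapes}, the powers of $\db$ cancel, and the contribution of $\tau$ is
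\begin{equation}\label{e:term}
n^{\,c-r-q}\bigl(\chi(H_\tau)+o(1)\bigr).
\end{equation}

Form a multigraph $G_\tau$ whose $c$ vertices are the components of $H_\tau$. For each of the $r$ distinct pairs $\{a_j,b_j\}$, give it one edge joining the component of $a_j$ to the component of $b_j$. The blocks of $\tau$ are then the half-edges of $G_\tau$. Regard $(a_j,b_j)$ as a step that leaves through $a_j$ and arrives through $b_j$. Since $b_j$ and $a_{j^+}$ lie in the same component of $H_\tau$, these steps form $q$ closed walks of length $k$, which together cover $G_\tau$. So $G_\tau$ has at most $q$ components, and
\begin{equation}\label{e:forest}
c\le r+q,
\end{equation}
with equality exactly when $G_\tau$ consists of $q$ disjoint trees, one for each walk.

By \eqref{e:forest}, the term \eqref{e:term} tends to $1$ if $c=r+q$ and $\chi(H_\tau)=1$, and to $0$ otherwise. The size of a block is the number of times its edge in $G_\tau$ is crossed, so $\chi(H_\tau)=1$ means that every edge is crossed exactly twice. Each surviving shape thus gives an ordered $q$-tuple of tours of length $k$. The shape is recovered from the tours by listing, for each step, the half-edges through which it leaves and arrives.

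Conversely, take any $q$ tours of length $k$ on disjoint trees. The same listing gives an admissible sequence, whose shape $\tau$ has $r=qk/2$ and $\chi(H_\tau)=1$. The forest has $r+q$ vertices, and every edge of $H_\tau$ joins half-edges at the same vertex of the forest. Hence $c\ge r+q$. By \eqref{e:forest} equality holds, so $G_\tau$ is the given forest with the given tours.

Therefore exactly $m_k^q$ shapes survive, and \eqref{e:shapes} tends to $m_k^q$. \qed

\subsection{Conclusion of Theorem \ref{t:main}}
Take $S=[n]$, so that $\Pi$ projects onto $u^\perp$. The row sums of $A$ are the degrees, so $\Delta^{-1/2}A\Delta^{-1/2}u=u$. Since $u^{\top}u=D$, \eqref{e:M} gives
\[
Mu=\theta u,\qquad \theta=-\frac{\sqrt{\db}}{D-1}\to0 .
\]
The symmetric matrix $M$ therefore preserves $u^\perp$, and $\Tr M^k=\Tr X^k+\theta^k$. By Proposition \ref{p:moments}, $\frac1n\Tr M^k\to m_k$ in $L^2$, hence in expectation and in probability. Weak convergence in probability follows by the usual method of moments, recalled in Lemma \ref{l:weak}. \qed

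\begin{remark}
It is observed in \cite{WLH} that the hypothesis of Theorem \ref{t:main} can be weakened to $\sum_id_i^{-p}=o(n\db^{\,-p/2})$ for every integer $p\ge1$. The proof above gives this too, as $\delta$ was used only to get $\db\to\infty$ and in Case 3. The former follows from the case $p=1$, since $\sum_id_i^{-1}\ge n/\db$. In Case 3, choose an endpoint $x_s$ of each of the $\ell=e-v+1$ edges outside the tree, and use $\prod_sw_{\phi(x_s)}\le\frac1\ell\sum_sw_{\phi(x_s)}^{\ell}$. Rooting the tree at $x_s$ in the $s$-th term gives $|t(H)|\le2^{v-1}\sum_id_i^{\,v-e}=o(n\db^{\,(v-e)/2})$.
\end{remark}

\section{Proof of Theorem \ref{t:general}}
Choose $N_1<N_2<\cdots$ such that for $n\ge N_\ell$, at most $n/(2\ell)$ vertices have $d_i<\ell\sqrt{\db}$. For $N_\ell\le n<N_{\ell+1}$, put $S=\{i:d_i\ge\ell\sqrt{\db}\}$. Then \eqref{e:S} holds. By Proposition \ref{p:moments} and Lemma \ref{l:weak}, the empirical eigenvalue distribution of $X=\Pi M\Pi$ tends to $\rsc$ weakly in probability.

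Since $M-X=(I-\Pi)M+\Pi M(I-\Pi)$, we have
\[
\rank(M-X)\le2\rank(I-\Pi)=2(n-|S|+1)=o(n).
\]
The rank inequality \cite[Theorem A.43]{BS} states that the empirical eigenvalue distribution functions of two Hermitian $n\times n$ matrices $B$ and $B'$ differ by at most $\rank(B-B')/n$ at every point. Hence the L\'evy distance between the eigenvalue distributions of $M$ and $X$ is $o(1)$, and $\mu_n\to\rsc$ weakly in probability. \qed

\appendix
\section{From Moments to Weak Convergence}
For completeness we record the standard last step.

\begin{lemma}\label{l:weak}
Let $\nu_n$ be random finitely supported probability measures on $\R$. If $\int x^k\,d\nu_n\to m_k$ in probability for every $k\ge1$, then $\nu_n\to\rsc$ weakly in probability.
\end{lemma}

\begin{proof}
Since $\rsc$ has compact support, any deterministic sequence of probability measures whose moments all converge to those of $\rsc$ converges weakly to $\rsc$ \cite[Theorems 30.1 and 30.2]{Bi}. Fix $\varepsilon>0$. There is then an integer $K$ such that every finitely supported probability measure whose first $K$ moments are within $1/K$ of $m_1,\dots,m_K$ lies within L\'evy distance $\varepsilon$ of $\rsc$. Indeed, counterexamples for $K=1,2,\dots$ would contradict the cited result. By a union bound, $\nu_n$ meets these $K$ conditions with probability tending to $1$.
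\end{proof}

\end{document}
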